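# PSEUDOMONOTONE MIXED VARIATIONAL INEQUALITIES TAKE Θ(n log²(1/ε)) EVALUATIONS AT HIGH ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mixed variational inequalities in $\mathbb R^n$ with a bounded set-valued pseudomonotone mapping and an arbitrary closed convex term $\Phi$ of bounded domain. For $n\ge3$ and relative accuracy $\varepsilon\le\varepsilon_0n^{-5}$, we prove that the optimal number of evaluations of the mapping has order $n\log^2(1/\varepsilon)$, for deterministic and randomized methods alike. The lower bound holds for smooth single-valued mappings and a linear term on a cube. It exceeds the complexity of single-valued Lipschitz $\Phi$-pseudomonotone problems by a factor of order $\log(1/\varepsilon)$. The upper bound needs no continuity and rests on a global error bound over level sets. Accuracy is measured by a gap function that may average values of the mapping within distance $\varepsilon$. For single-valued Lipschitz mappings this measure is equivalent to the usual gap.

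*Mathematics Subject Classification:* 90C33, 90C60, 49J40.

*Key words and phrases:* Mixed variational inequality, Pseudomonotone mapping, Gap function, Global error bound, Oracle complexity.

## 1. INTRODUCTION

A gap function turns a variational inequality into a minimization problem. When the gap function is convex, one may hope that the inequality is no harder to solve than a convex program. We ask how far this hope is justified for mixed variational inequalities under generalized monotonicity.

Let $\mathbb H$ be a real Hilbert space, let $\Phi:\mathbb H\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, and put $K=\operatorname{dom}\Phi$. Let $F:K\rightrightarrows\mathbb H$ have nonempty values. The set-valued mixed variational inequality asks for $x^*\in K$ such that

$$\exists u^*\in F(x^*):\quad \langle u^*,y-x^*\rangle+\Phi(y)-\Phi(x^*)\ge0,\qquad\forall y\in K.\tag{1.1}$$

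Taking an indicator function for $\Phi$ gives the ordinary variational inequality. Adding a linear function to $\Phi$ amounts to adding a constant vector to $F$.

Tang and Huang [15] constructed gap functions and error bounds for (1.1) without Lipschitz continuity. They showed that (1.1) is equivalent to a differentiable convex minimization problem when $F$ is $\Phi$-pseudomonotone and upper semicontinuous with compact convex values. This hypothesis couples $F$ with $\Phi$. It cannot be replaced in their argument by the ordinary pseudomonotonicity of Karamardian [10], which does not even survive the addition of a constant vector. If $F$ is only pseudomonotone, the solution set of (1.1) can be disconnected and the associated Minty inequality can have no solution (Remark 2.1).

Known cutting plane methods depend on such a Minty solution. Nemirovski, Onn and Rothblum [11] treat monotone problems, and Goffin, Marcotte and Zhu [6] treat a subclass of pseudomonotone ones. Anagnostides, Farina, Sandholm and Zhang [1] gave a polynomial-time algorithm for Lipschitz mappings under the Minty condition alone. Soleymani, Farina and Jaillet [14] handle set-valued inclusions under that condition by means of resolvents.

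We determine the complexity of (1.1) when $F$ is pseudomonotone and bounded, $K$ is bounded, and no relation between $F$ and $\Phi$ is assumed. With both bounds scaled to one, and accuracy measured by the gap function $\Gamma$ of Section 3, the results in $\mathbb R^n$ are as follows.

- (i) For $n\ge3$ and $\varepsilon\le\varepsilon_0n^{-5}$, every randomized method needs $\Omega(n\log^2(1/\varepsilon))$ evaluations of $F$. This holds even if $F$ is single-valued, smooth and $1$-Lipschitz, each evaluation returns all its derivatives, and $\Phi$ is linear on a cube (Theorem 5.2).
- (ii) A deterministic method uses $O(n\log^2(n/\varepsilon))$ evaluations. It needs no continuity of $F$ and sees only one element of $F(x)$ per evaluation (Theorem 5.1).
- (iii) In the range of (i), the complexity for single-valued $1$-Lipschitz $\Phi$-pseudomonotone mappings is $\Theta(n\log(1/\varepsilon))$ (Proposition 5.1).

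Thus pseudomonotone mixed problems are strictly harder than convex programs, by exactly one logarithm. Neither smoothness nor randomization removes this factor. Under additional assumptions on $\Phi$, we also obtain a polynomial-time version of the method and a dimension-free version in Hilbert space.

Section 2 collects definitions and known tools. Section 3 introduces the gap functions, and Section 4 proves the error bound. The upper and lower complexity bounds are in Section 5.

## 2. PRELIMINARIES

We write $B(x,r)$ for a closed ball and $K_t=\{x:\Phi(x)\le t\}$ for a level set.

**Definition 2.1.** The mapping $F$ is called

- (i) *pseudomonotone* if, for all $(x,u),(y,v)$ in its graph,
$$\langle u,y-x\rangle\ge0\ \Rightarrow\ \langle v,y-x\rangle\ge0;$$
- (ii) *$\Phi$-pseudomonotone* if the same implication holds after $\Phi(y)-\Phi(x)$ is added to both inner products.

Exchanging the two points in (i) and taking the contrapositive gives

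$$\langle u,y-x\rangle>0\ \Rightarrow\ \langle v,y-x\rangle>0.\tag{2.1}$$

**Remark 2.1.** The convex reformulation in [15] regularizes the function
$$h_0(x)=\sup_{y\in K,\ v\in F(y)}\{\langle v,x-y\rangle+\Phi(x)-\Phi(y)\},$$
whose zeros are the Minty solutions of (1.1). On $K=[-1,1]$, let $F(x)=2-x$ and $\Phi(x)=-2x$. Then $F$ is positive, hence pseudomonotone. The solutions of (1.1) are $-1,0,1$, whereas $h_0(x)=1+|x|$ on $K$.

Except in Proposition 5.1, the problems that we solve satisfy the following assumption.

**(A)** $F$ is pseudomonotone, $\operatorname{diam}K\le1$, and $\|u\|\le1$ for all $u\in F(K)$.

The nonempty level sets of $\Phi$ are then weakly compact, so $\Phi$ attains its minimum.

**Definition 2.2.** An *evaluation* at $x\in K$ returns an arbitrary element of $F(x)$. A *method* knows $\Phi$, learns about $F$ only through adaptively chosen evaluations, and returns a point of $K$. Unless stated otherwise, only evaluations are counted.

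**Lemma 2.1** ([13])**.** *Let $U,V$ be nonempty weakly compact convex subsets of Hilbert spaces, and let $f:U\times V\to\mathbb R$ be affine and continuous in each variable. Then $\min_U\max_Vf=\max_V\min_Uf$.*

**Definition 2.3.** A *Minty point of level $t$* is a point $m\in K_t$ such that $\langle v,y-m\rangle\ge0$ for all $y\in K_t$ and $v\in F(y)$.

The next two lemmas are standard.

**Lemma 2.2.** *Every level $t\ge\min\Phi$ has a Minty point.*

*Proof.* For $y\in K_t$, the set
$$C(y)=\{x\in K_t:\langle v,y-x\rangle\ge0\ \ \forall v\in F(y)\}$$
is weakly compact. Let $x$ be a convex combination of $y_1,\dots,y_k\in K_t$, and let $u\in F(x)$. Then $\langle u,y_i-x\rangle\ge0$ for some $i$, so $x\in C(y_i)$. By Fan's KKM lemma [5], the sets $C(y)$ have a common point. ∎

**Lemma 2.3.** *Let $t>\min\Phi$ and $0<\sigma\le1/2$. There is a deterministic procedure that proposes at most $N$ points $p_k\in K_t$, receives after each proposal an arbitrary vector $q_k$ with $\|q_k\|\le1$, and returns convex weights $\omega_k$ and a number $\lambda\ge0$ such that*

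$$\sum_k\omega_k\langle q_k,p_k-y\rangle+\lambda(t-\Phi(y))\le\sigma,\qquad\forall y\in K.\tag{2.2}$$

*One can take $N=\lceil\sigma^{-2}\rceil$. In $\mathbb R^n$ one can also take $N=O(n\log(1/\sigma))$.*

*Proof.* It suffices to bound the sum in (2.2) by $\sigma$ on $K_t$. Since $t>\min\Phi$, the Lagrange multiplier theorem then supplies $\lambda$.

For the first bound, let $p_{k+1}$ be the projection of $p_k-\sigma q_k$ onto $K_t$. For $y\in K_t$,
$$2\sigma\langle q_k,p_k-y\rangle\le\|p_k-y\|^2-\|p_{k+1}-y\|^2+\sigma^2.$$
Summing shows that equal weights suffice.

For the second bound, work in the affine hull of $K_t$. If some $q_k$ is orthogonal to it, stop and put all the weight on $k$. Otherwise, starting from $P_1=K_t$, let $p_k$ be the centroid of $P_k$ and put
$$P_{k+1}=\{y\in P_k:\langle q_k,p_k-y\rangle\ge0\}.$$
By Grünbaum's inequality [8], each step multiplies the volume by at most $1-1/e$. Thus $\operatorname{vol}P_{N+1}<\sigma^n\operatorname{vol}K_t$ for some $N=O(n\log(1/\sigma))$. No $y\in K_t$ can satisfy $\langle q_k,p_k-y\rangle\ge\sigma$ for all $k$, since $P_{N+1}$ would then contain $y+\sigma(K_t-y)$. Lemma 2.1 gives the weights. ∎

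## 3. GAP FUNCTIONS

### 3.1. The measure of accuracy

For $x\in K$ and $\delta>0$, define

$$G(x;u)=\sup_{y\in K}\{\langle u,x-y\rangle+\Phi(x)-\Phi(y)\},\qquad F_\delta(x)=\overline{\operatorname{conv}}\,F(K\cap B(x,\delta)),$$

and

$$\Gamma(x)=\inf\{\delta>0:\ G(x;u)\le\delta\text{ for some }u\in F_\delta(x)\}.$$

The enlargement $F_\delta$ is the one Goldstein [7] used for subdifferentials. We call $x$ an *$\varepsilon$-solution* if $\Gamma(x)\le\varepsilon$. We compare $\Gamma$ with the regularized gap function of [15],
$$f_\alpha(x)=\inf_{u\in F(x)}\sup_{y\in K}\Big\{\langle u,x-y\rangle+\Phi(x)-\Phi(y)-\frac{\|x-y\|^2}{2\alpha}\Big\}.$$

**Lemma 3.1.** *Let $x\in K$.*

- (i) *If $F$ is upper semicontinuous with compact convex values, then $\Gamma(x)=0$ exactly when $x$ solves (1.1).*
- (ii) *If $F$ has convex values and is $L$-Lipschitz in the Hausdorff distance, then*
$$\max\{\Gamma(x),f_\alpha(x)\}\le\inf_{u\in F(x)}G(x;u)\le(1+L)\Gamma(x).$$
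- (iii) *If $0<\varepsilon\le1$ and $f_1(x)\le\varepsilon^2/2$, then $\Gamma(x)\le\varepsilon$.*

*Proof.* The function $G(x;\cdot)$ is nonnegative and $1$-Lipschitz. The first inequality in (ii) holds for every $F$ by definition. In particular, $\Gamma$ vanishes at solutions.

If $\Gamma(x)=0$, choose $u_k\in F_{1/k}(x)$ with $G(x;u_k)\le1/k$. Under the hypotheses of (i), $\operatorname{dist}(u_k,F(x))\to0$. A subsequence therefore converges to some $u\in F(x)$ with $G(x;u)=0$.

Under the hypotheses of (ii), every element of $F_\delta(x)$ is within distance $L\delta$ of $F(x)$. This gives the second inequality.

Finally, testing the supremum in $f_1$ at the points $x+\varepsilon(y-x)$ gives $f_1(x)\ge\varepsilon\inf_{u\in F(x)}G(x;u)-\varepsilon^2/2$. This proves (iii). ∎

### 3.2. Gap functions with a level and a multiplier

For $\lambda\ge0$ and $\|u\|\le1$, put
$$G_t(x;u,\lambda)=\sup_{y\in K}\{\langle u,x-y\rangle+\lambda(t-\Phi(y))\}.$$
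This function is convex in $(u,\lambda)$, nondecreasing in $t$, and $1$-Lipschitz in $x$. For $x\in K_t$ it is nonnegative, and $G(x;u)\le G_t(x;u,1)$.

**Lemma 3.2.** *Let $x\in K_t$, $u,u'\in F_\delta(x)$ and $0\le\lambda'\le1\le\lambda$. If $G_t(x;u,\lambda)\le\delta$ and $G_t(x;u',\lambda')\le\delta$, then $\Gamma(x)\le\delta$.*

*Proof.* Take a convex combination of $(u,\lambda)$ and $(u',\lambda')$ whose second component is $1$. ∎

## 4. ERROR BOUNDS

In this section we assume, besides (A), that $B(c,r)\subset K$, that $0\le\Phi\le2$ on $K$, and that $\Phi-\frac\mu2\|\cdot\|^2$ is convex for some $\mu\in(0,1]$. Fix $\delta\in(0,1]$ and a Minty point $m$ of level $t$. Suppose that

$$\text{there is }e\in K\text{ with }\langle u,m-e\rangle\ge\delta\text{ for all }u\in F_\delta(m).\tag{4.1}$$

Although (4.1) concerns only a neighborhood of $m$, it controls $F$ on all of $K_t$.

**Lemma 4.1.** *Let $\theta=\mu\delta^2/64$ and $\rho=\theta\delta r/2$. There is $z\in K_{t+2\theta}$ such that*
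$$v\ne0\quad\text{and}\quad\langle v,y-z\rangle\ge\rho\|v\|,\qquad\forall y\in K_t,\ v\in F(y).$$

*Proof.* Put $z=m+\theta\big((1-\tfrac\delta2)e+\tfrac\delta2c-m\big)$. Every $z'\in B(z,\rho)$ has the form $m+\theta(e'-m)$ with $e'\in K$ and $\|e'-e\|\le\delta/2$. Hence $\|z'-m\|\le\theta$ and $\Phi(z')\le t+2\theta$. It suffices to prove that $\langle v,y-z'\rangle>0$ for every such $z'$.

If $\|y-m\|\le\delta$, then
$$\langle v,y-z'\rangle=\langle v,y-m\rangle+\theta\langle v,m-e'\rangle\ge\theta\delta/2>0.$$

If $\|y-m\|>\delta$, then $D=\|y-z'\|\ge\delta/2$. Let $s=\delta/(4D)\le1/2$ and $y'=z'+s(y-z')$. We have $\|y'-m\|\le\delta/4+\theta\le\delta$. By strong convexity,
$$\Phi(y')\le t+2\theta-\frac\mu2s(1-s)D^2\le t+2\theta-\frac{\mu\delta^2}{32}=t.$$
So the first case applies to $y'$, and any $u\in F(y')$ satisfies $\langle u,y'-z'\rangle>0$. The vectors $y'-z'$, $y-y'$ and $y-z'$ are positive multiples of one another. Now (2.1) gives $\langle v,y-z'\rangle>0$. ∎

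**Theorem 4.1.** *Under the assumptions of this section, take finitely many $p_k\in K_t$ and $v_k\in F(p_k)$, together with convex weights $\omega_k$. Set*
$$\ell(y)=\sum_k\omega_k\Big\langle\frac{v_k}{\|v_k\|},p_k-y\Big\rangle.$$
*Then*
$$\|x-m\|^2\le\frac{2^{11}}{\mu^2\delta^3r}\max\Big\{\sup_{K_t}\ell,\ -\ell(x)\Big\},\qquad\forall x\in K_t.$$

*Proof.* Denote the maximum by $\sigma$. We have $\ell(m)\ge0$, so $\sigma\ge0$. Lemma 4.1 gives $\ell(z)\ge\rho$. Put
$$\beta=\frac\mu8\|x-m\|^2\le\frac18,\qquad y=(1-\beta)\frac{x+m}2+\beta z.$$
Strong convexity yields $\Phi(y)\le(1-\beta)(t-\beta)+\beta(t+2\theta)\le t$. Therefore $\sigma\ge\ell(y)\ge-\sigma+\beta\rho$. Substituting $\beta$ and $\rho$ gives the bound. ∎

**Remark 4.1.** The error bounds of [15] assume $\Phi$-strong pseudomonotonicity with respect to a solution. Theorem 4.1 locates a Minty point of one level instead of a solution of (1.1). In return, it requires curvature only of $\Phi$, and a small perturbation provides that.

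## 5. COMPLEXITY BOUNDS

### 5.1. The upper bound

Let $0<\varepsilon\le1/2$ and $\eta=\varepsilon^3/32$. We first work under an additional normalization.

**(B)** $B(c,r)\subset K$, $\ 0\le\Phi\le2$ on $K$, $\ \min\Phi\le\eta$, and $\Phi-\frac\varepsilon2\|\cdot\|^2$ is convex.

In particular, $K=K_2$ is weakly compact. Put $\sigma=2^{-11}r\varepsilon^7\eta^2$. For $t\in[2\eta,2]$, the *test of level $t$* has three steps.

1. Run Lemma 2.3 with accuracy $\sigma$. Answer each $p_k$ with $q_k=v_k/\|v_k\|$, where $v_k\in F(p_k)$, or with $q_k=0$ if $v_k=0$. Let $\ell(y)=\sum\omega_k\langle q_k,p_k-y\rangle$. Choose $x\in K_t$ with $\ell(x)\ge\sup_{K_t}\ell-\sigma$.
2. Run Lemma 2.3 afresh with accuracy $\eta$, answering each $p_k$ with some $v_k\in F(x+\varepsilon(p_k-x))$. Let $\omega_k,\lambda$ be the output of this run, and put
$$u=\sum\omega_kv_k,\qquad a=\sum\omega_k\langle v_k,x-p_k\rangle.$$
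3. *Accept* if $a\le\eta$ and $\lambda\ge1$. Otherwise *reject*.

**Lemma 5.1.** *Assume (A) and (B).*

- (i) *If the test accepts, then $u\in F_\varepsilon(x)$ and $G_t(x;u,\lambda)\le2\eta$. Moreover, $\|x-m\|\le\varepsilon$ for every Minty point $m$ of any level $t'\in[t,t+\eta]$.*
- (ii) *If the test rejects, then for every Minty point $m$ of level $t$ there are $u'\in F_{2\varepsilon}(m)$ and $\lambda'\in[0,1]$ with $G_t(m;u',\lambda')\le\varepsilon$.*

*Proof.* In either case $u\in F_\varepsilon(x)$, and (2.2) gives

$$0\le G_t(x;u,\lambda)\le a+\eta.\tag{5.1}$$

The points evaluated in step 2 lie in $K_t$. For a Minty point $m$ of any level $t'\ge t$, averaging its defining inequalities at these points gives

$$\langle u,x-m\rangle\ge\varepsilon a.\tag{5.2}$$

(i) By (5.1), $G_t(x;u,\lambda)\le2\eta$ and $a\ge-\eta$. Take $y=(x+m)/2$ in the definition of $G_t$. Strong convexity and (5.2) give
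$$-\frac\eta2+\lambda\Big(\frac\varepsilon8\|x-m\|^2-\frac\eta2\Big)\le2\eta.$$
Since $\lambda\ge1$, it follows that $\|x-m\|^2\le24\eta/\varepsilon\le\varepsilon^2$.

(ii) We are done if $G_t(m;u',0)\le\varepsilon$ for some $u'\in F_\varepsilon(m)$. Otherwise Lemma 2.1, applied on $F_\varepsilon(m)\times K$, gives (4.1) with $\delta=\varepsilon$.

In step 1 we have $0\le\ell(m)\le\sup_{K_t}\ell\le\sigma$, and hence $\ell(x)\ge-\sigma$. Theorem 4.1 gives $\|x-m\|\le\varepsilon\eta$. By (5.2), $a\le\eta$, so the rejection means that $\lambda<1$. Finally, $u\in F_{2\varepsilon}(m)$ and $G_t(m;u,\lambda)\le2\eta+\varepsilon\eta\le\varepsilon$. ∎

**Theorem 5.1.** *Assume (A), and let $0<\varepsilon\le1/2$. A deterministic method finds an $\varepsilon$-solution at the following cost.*

- (i) *In $\mathbb R^n$, it uses $O(n\log^2(n/\varepsilon))$ evaluations.*
- (ii) *In any Hilbert space, if $\Phi\le\min\Phi+1$ on a ball of radius $r$, it uses $O(r^{-2}\varepsilon^{-26}\log(1/\varepsilon))$ evaluations.*
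- (iii) *In $\mathbb R^n$, suppose that $K$ is closed, has a separation oracle, and contains a given ball of radius $r$. Suppose also that on $K$ the function $\Phi$ has oscillation at most $1$ and agrees with a finite convex function given by a value and subgradient oracle. Then a version of the method uses a number of oracle calls and real arithmetic operations polynomial in $n$ and $\log(1/(r\varepsilon))$.*

*Proof.* *The search under (B).* We find a $3\varepsilon$-solution with $O(\log(1/\varepsilon))$ tests.

First test $t=2\eta$. Suppose that it rejects. Let $x$ be the point of that test, and take $m,u',\lambda'$ as in Lemma 5.1(ii). Strong convexity and $\Phi\ge0$ give $\varepsilon\|x-m\|^2/8\le2\eta$, so $\|x-m\|\le\varepsilon$. Thus $u'\in F_{3\varepsilon}(x)$ and
$$G(x;u')\le G_t(m;u',\lambda')+\varepsilon+(1-\lambda')t\le3\varepsilon.$$
In this case we return $x$.

Suppose instead that level $2\eta$ accepts. Level $2$ rejects, because testing $G_2$ at a minimizer of $\Phi$ gives $G_2(x;u,\lambda)\ge1-\eta>2\eta$ whenever $\lambda\ge1$. Bisection therefore finds an accepted level $t$ and a rejected level $t'\in(t,t+\eta]$.

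Take $x,u,\lambda$ from the accepted test, and $m,u',\lambda'$ from Lemma 5.1(ii) at level $t'$. By Lemma 5.1(i), $\|x-m\|\le\varepsilon$. Hence $u,u'\in F_{3\varepsilon}(x)$ and
$$G_t(x;u,\lambda)\le2\eta,\qquad G_t(x;u',\lambda')\le G_{t'}(m;u',\lambda')+\varepsilon\le2\varepsilon.$$
Lemma 3.2 gives $\Gamma(x)\le3\varepsilon$.

*Reduction to (B).* Normalize $\min\Phi=0$ and restrict the problem to $K_3$. This restriction is harmless. If $\|u\|\le1$ and the restricted gap $G(x;u)$ is at most $1$, then $\Phi(x)\le2$, so every $y\in K\setminus K_3$ contributes a negative term to the full gap.

For (ii), divide $F$ and $\Phi$ by $3$. Add $\frac\varepsilon2\|\cdot-c\|^2$ to $\Phi$, where $c$ is the center of the ball, and subtract a constant to obtain (B). The addition changes $G$ by at most $\varepsilon/2$. After dividing $\varepsilon$ by an absolute constant, the first bound of Lemma 2.3 proves (ii).

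For (i), let $k$ be the dimension of $K_3$. The case $k=0$ is trivial. By John's ellipsoid theorem, there is an affine bijection $\xi\mapsto A\xi+b$ from $\mathbb R^k$ onto the affine hull of $K_3$ under which the preimage of $K_3$ lies between $B(0,1/(2k))$ and $B(0,1/2)$. Since $\operatorname{diam}K_3\le1$, we have $\|A\|\le n$. On this preimage, the data
$$\tilde F(\xi)=\frac{A^{\mathsf T}F(A\xi+b)}{3n},\qquad\tilde\Phi(\xi)=\frac{\Phi(A\xi+b)}{3n}$$
satisfy (A) and $0\le\tilde\Phi\le1$. Their $\varepsilon/(3n)$-solutions map to $\varepsilon$-solutions of the original problem. Regularize as before, with $r=1/(2n)$. There are $O(\log(n/\varepsilon))$ tests, and each costs $O(n\log(n/\varepsilon))$ evaluations by the second bound of Lemma 2.3.

*Arithmetic cost.* Under the hypotheses of (iii), no truncation is needed. To obtain (B), add the quadratic term and compute the minimum to accuracy $\eta$ by the ellipsoid method.

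We use the following result from [11, Section 4]. Given answers $q_k$ of norm at most one, the ellipsoid method with certificates produces points $p_k\in K$ and convex weights such that $\sum\omega_k\langle q_k,p_k-y\rangle\le\sigma'$ on $K$, at cost polynomial in $n$ and $\log(1/(r\sigma'))$.

This implements Lemma 2.3 for any $\sigma\le1/2$ and $t\ge2\eta$, as follows. By convexity, $K_t$ contains a ball of radius $r'=\eta r/2$. Take $\sigma'=\sigma r'/4$. Whenever $\Phi(p_k)>t$, answer internally with $\xi_k/\|\xi_k\|$, where $\xi_k\in\partial\Phi(p_k)$. Let $W$ be the total weight of the other steps. At the center of the ball, the certificate gives $-W+(1-W)r'\le\sigma'$, so $W\ge r'/4$. Since $\langle\xi_k,p_k-y\rangle\ge t-\Phi(y)$, division by $W$ gives (2.2) with $\lambda=W^{-1}\sum\omega_k/\|\xi_k\|$, summed over the internal steps.

Finally, the point $x$ in step 1 is the weighted mean of the proposals in one further run, with the constant answer $-\nabla\ell$. ∎

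### 5.2. The lower bound

The method above spends $O(n\log(1/\varepsilon))$ evaluations on each bisection step. We now build problems that force this cost. A threshold is hidden along one coordinate, and each comparison with it becomes visible only near the minimizers of a new random convex function.

Fix integers $d\ge1$ and $J\ge3$, and put
$$\rho_l=8^{-l},\qquad w=\rho_J^2,\qquad\Delta=\frac{\rho_J}{16d},\qquad\nu=\frac{\rho_J\Delta}4=\frac w{64d}.$$
For $0\le l<J$ and $1\le i\le d$, choose independent *secrets* $(b_{li},\xi_{li})$ uniformly from $\{-1,1\}\times\{1,\dots,d\}$. We call $l$ the *scale* of the secret. Set $a^0=0$ and $a^{l+1}_i=a^l_i-\rho_lb_{li}$. On $\mathbb R^d$ define

$$\psi_l(z)=\rho_l\Big(\frac{\rho_l}2+\max\Big\{\|z-a^l\|_\infty-2\rho_l,\ \max_i\big[b_{li}(z_i-a_i^l)+\xi_{li}\Delta\big]\Big\}\Big)$$

and $\psi=\max\{0,\psi_0,\dots,\psi_{J-1}\}$. These functions are convex and $1$-Lipschitz. Since
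$$\|a^J-a^l\|_\infty\le\tfrac87\rho_l,\qquad b_{li}(a_i^J-a_i^l)\le-\tfrac67\rho_l,$$
we have $\psi(a^J)=0$.

Fix a $C^\infty$ function $S$ with $S=0$ on $(-\infty,1/3]$, $S=1$ on $[2/3,\infty)$ and $0\le S'\le4$. Put $\beta(s)=S(s+1)-S(s)$. Then $\beta=1$ on $[-1/3,1/3]$ and $\beta=0$ outside $(-2/3,2/3)$. Its integer translates sum to one, $\int\beta=1$, and $\int|\beta'|=2$.

Let $\tilde\psi$ be the convolution of $\psi$ with the density $\prod_ih^{-1}\beta(z_i/h)$, where $h=\nu/\sqrt d$. It is smooth, convex and $1$-Lipschitz, and $|\tilde\psi-\psi|\le\nu$. Its gradient is Lipschitz with constant at most $2d/h\le128d^3/w$.

We simulate local information about $\tilde\psi$ through guesses. A *guess* asks whether a secret equals a specified value that has not yet been excluded. A correct guess is a *hit*. A secret is *opened*, meaning disclosed, after a hit or after its $d$-th failed guess. Open secrets are never guessed.

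The procedure $\operatorname{Probe}(z)$ runs as follows.

1. If all secrets are open, stop. Otherwise let $l$ be the first scale with an unopened secret, so that $a^l$ is known. Give each possible value $(b,\xi)$ of each unopened secret $(l,i)$ the score $b(z_i-a_i^l)+\xi\Delta$.
2. Guess the values with nonnegative scores, in nonincreasing order of score, until a hit occurs. If none occurs, return to step 1.
3. After a hit with score $c^*$, guess all remaining values with score at least $c^*-\Delta/2$, and stop.

At least $d$ of the $2d$ values of each secret have nonnegative scores. Hence, if step 2 has no hit, it opens the whole scale.

**Lemma 5.2.**

- (i) *After $\operatorname{Probe}(z)$, either all secrets are open, or the information obtained determines $\tilde\psi$ on $B(z,\nu)$ and $\tilde\psi\ge w$ there.*
- (ii) *Suppose that an adaptive randomized process accesses finitely many independent copies of $\psi$ only through $\operatorname{Probe}$. Then the expected number of opened secrets is at most nine times the expected number of calls.*

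*Proof.* (i) Suppose that the call stops in step 3 at scale $l$, and put $R=\|z-a^l\|_\infty$. Let $\psi_l^\circ$ be $\psi_l$ with the terms of unopened secrets deleted. Since $c^*\ge0$,
$$\psi_l^\circ(z)\ge\rho_l\Big(\frac{\rho_l}2+\max\{R-2\rho_l,0\}\Big)\ge\frac{\rho_l}8(R+2\rho_l).$$
For $l'>l$,
$$\psi_{l'}(z)\le\rho_{l'}\Big(\rho_{l'}+R+\frac87\rho_l\Big)\le\frac{\rho_l}8\Big(R+\frac32\rho_l\Big).$$
So at $z$, each later scale lies below $\psi_l^\circ$ by at least $\rho_l^2/16$. By step 3, each deleted term of $\psi_l$ lies below $\psi_l^\circ$ by at least $\rho_l\Delta/2$.

Both margins are at least $4\nu$, and all the functions are $1$-Lipschitz. Thus on $B(z,2\nu)$ the function $\psi$ equals the known function $\max\{0,\psi_0,\dots,\psi_{l-1},\psi_l^\circ\}$. This determines $\tilde\psi$ on $B(z,\nu)$, where $\tilde\psi\ge\rho_l^2/2-2\nu\ge w$.

(ii) Given the history, each unopened secret is uniform on its nonexcluded values. There are between $d+1$ and $2d$ of these. So every guess hits with conditional probability between $1/(2d)$ and $1/d$.

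Step 3 makes at most two guesses per secret, one for each sign, because the remaining scores that it considers lie in $[c^*-\Delta/2,c^*]$. A call therefore has at most $1+2d/d=3$ hits in conditional expectation.

Let $H$ and $T$ be the total numbers of hits and guesses. Then $\mathbb ET\le2d\,\mathbb EH$. At most $H+T/d$ secrets are opened, and this quantity has expectation at most $3\,\mathbb EH$. ∎

**Theorem 5.2.** *There are absolute constants $c_0,\varepsilon_0>0$ with the following property. Let $n\ge3$ and $0<\varepsilon\le\varepsilon_0n^{-5}$. There are a function $\Phi$, linear on its domain $K=[0,n^{-1/2}]^n$, and a finite family of single-valued, $C^\infty$, $1$-Lipschitz mappings satisfying (A), such that the following holds. Every randomized method that finds an $\varepsilon$-solution with probability at least $2/3$ for each member of the family makes, for some member, at least*
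$$c_0\,n\log^2(1/\varepsilon)$$
*evaluations in expectation. This remains true if an evaluation at $x$ returns the germ of $F$ at $x$.*

*Proof.* Let $d=\lfloor(n-1)/2\rfloor$, and let $J$ be the largest integer with

$$\varepsilon\le2^{-17-22J}n^{-4}.\tag{5.3}$$

For small enough $\varepsilon_0$, we have $J\ge3$ and $J=\Omega(\log(1/\varepsilon))$. Put
$$M=4^J,\qquad\mu=\frac w{24n},\qquad\kappa=\frac\mu{18}.$$

*Step 1: Construction.* We work on $Q=[0,M]\times[-2,2]^{n-1}$ and rescale later. Write $x=(s,z)$, and let $\Phi(s,z)=s$ on $Q$ and $\Phi=+\infty$ elsewhere.

Select two disjoint blocks of $d$ coordinates of $z$. Let $z^{[j]}$ be the first block for even $j$ and the second for odd $j$. Take independent copies $\tilde\psi^j$ of $\tilde\psi$ for $-1\le j\le M+1$. Independently, choose $j^*$ uniformly from $\{1,\dots,M\}$. Define *labels* by $e_j=1$ for $j<j^*$ and $e_j=-1$ for $j\ge j^*$. Set

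$$V(s,z)=\nabla_z\Big[\sum_j\beta\Big(\frac{s-j}2\Big)\tilde\psi^j(z^{[j]})+\frac\mu2\|z\|^2\Big],$$

$$\gamma(s,z)=1+\frac12\sum_je_j\,\beta(s-j)\Big[1-S\Big(\frac{\tilde\psi^j(z^{[j]})}w\Big)\Big],$$

$$F(s,z)=\gamma(s,z)\,\big(-1,\ \kappa V(s,z)\big).$$

On $Q$ we have $1/2\le\gamma\le3/2$, $\|V\|\le3$ and $\|\partial_sV\|\le6$. Also $V(s,\cdot)$ is $\mu$-strongly monotone. Since $\|\nabla\gamma\|\le6/w$, the mapping $F$ has Lipschitz constant at most
$$\frac{12}w+\frac32\kappa\Big(7+\frac{128d^3}w\Big)\le\frac{14n^2}w.$$

*Step 2: Pseudomonotonicity.* The positive factor $\gamma$ can be ignored. Take $(s,z),(s',z')\in Q$, write $V,V'$ for the corresponding values, and put $\zeta=z'-z$. A violation of pseudomonotonicity would mean
$$\kappa\langle V',\zeta\rangle<s'-s\le\kappa\langle V,\zeta\rangle.$$
This forces $|s'-s|\le3\kappa\|\zeta\|$. But then
$$\langle V'-V,\zeta\rangle\ge\mu\|\zeta\|^2-6|s'-s|\,\|\zeta\|\ge(\mu-18\kappa)\|\zeta\|^2=0,$$
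a contradiction.

*Step 3: Approximate solutions identify $j^*$.* We claim that

$$G(x;F(x))<\kappa w/8\quad\Longrightarrow\quad\lceil s\rceil=j^*.\tag{5.4}$$

Here
$$G(x;F(x))=\max_{(s',z')\in Q}\{(1-\gamma)(s-s')+\gamma\kappa\langle V,z-z'\rangle\}.$$

Suppose first that $\beta(s-j)>0$ and $\tilde\psi^j(z^{[j]})>w/3$ for some $j$. Then $\beta((s-j)/2)=1$, so copy $j$ is the only one acting on its block. Take $s'=s$, and obtain $z'$ from $z$ by replacing that block with the point $a^J$ of copy $j$. Convexity and $\|a^J\|^2\le2d$ give
$$\langle V,z-z'\rangle\ge w/3-\nu-\mu d\ge w/4.$$
The gap is then at least $\kappa w/8$.

If there is no such $j$, then
$$\gamma=1+\frac12\sum_je_j\beta(s-j)=\frac32-S(s-j^*+1).$$
For $s\le j^*-2/3$, the choice $(s',z')=(M,z)$ gives a gap of at least $1/3$. For $s\ge j^*-1/3$, so does $(s',z')=(0,z)$. This proves (5.4).

*Step 4: Rescaling.* Let $y\mapsto Ay+b$ map $[0,n^{-1/2}]^n$ onto $Q$, with $A$ diagonal and $\|A\|=M\sqrt n$. Put $\Lambda=14n^3M^2/w$, and replace the data by
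$$\Lambda^{-1}A^{\mathsf T}F(Ay+b),\qquad\Lambda^{-1}\Phi(Ay+b).$$
The new mapping is $1$-Lipschitz and satisfies (A), and $G$ is divided by $\Lambda$. By Lemma 3.1(ii), an $\varepsilon$-solution corresponds to a point of $Q$ with gap at most $2\varepsilon\Lambda$. Since $w^3/M^2=2^{-22J}$, inequality (5.3) gives $2\varepsilon\Lambda<\kappa w/8$. Hence every $\varepsilon$-solution identifies $j^*$.

*Step 5: Counting evaluations.* Run the method on the random instance, and let $N$ be its expected number of evaluations.

The germ of $F$ at $(s,z)$ involves only indices with $|s-j|<3/2$, of which there are at most three. For each of them, call $\operatorname{Probe}(z^{[j]})$ on copy $j$. If all secrets of that copy are then open, also read $e_j$. Otherwise, by Lemma 5.2(i), the germ of $\tilde\psi^j$ is known and the coefficient of $e_j$ vanishes near $(s,z)$. This simulates the evaluation exactly.

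Let $C$ be the number of distinct labels read. Each belongs to a copy with $dJ$ open secrets, so Lemma 5.2(ii) gives
$$dJ\,\mathbb EC\le27N.$$

Now fix the secrets and the random choices of the method. The simulation becomes a binary decision tree that accesses $j^*$ only through labels. It has at most $2^J$ leaves of depth at most $J$, and each leaf is correct for at most one value of $j^*$. Averaging and using Markov's inequality, we obtain
$$\frac23\le\frac{2^J}M+\Pr(C>J)\le\frac18+\frac{27N}{dJ^2}.$$
Thus $N\ge dJ^2/54$. ∎

**Corollary 5.1.** *For $n\ge3$ and $0<\varepsilon\le\varepsilon_0n^{-5}$, the deterministic and randomized evaluation complexities of finding an $\varepsilon$-solution of (1.1) in $\mathbb R^n$ under (A) are both $\Theta(n\log^2(1/\varepsilon))$.*

**Remark 5.1.** Hiding the answers to one binary search behind further searches is the idea of the herringbone lower bound for Tarski fixed points [4], extended to higher dimensions in [2]. Nested hard convex functions go back to Nemirovski and Yudin [12]. See [3] for randomized versions and [9] for local smoothing. Three further ingredients are needed here. Step 2 embeds a varying family of convex problems in one pseudomonotone mapping. The alternating blocks keep a hard problem active while the other block changes. Lemma 5.2 handles ties without losing a factor $\log n$.

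### 5.3. Comparison with Φ-pseudomonotone problems

**Proposition 5.1.** *In (A), replace pseudomonotonicity by $\Phi$-pseudomonotonicity, and let $F$ be single-valued and $1$-Lipschitz on $K\subset\mathbb R^n$. For $n\ge3$ and $0<\varepsilon\le\varepsilon_0n^{-5}$, with $\varepsilon_0$ small enough, the deterministic and randomized evaluation complexities are both $\Theta(n\log(1/\varepsilon))$.*

*Proof.* For the upper bound we use the extragradient cut of [1]. Extend $F$ continuously to $\overline K$. Brouwer's theorem, applied to $x\mapsto\operatorname{prox}_\Phi(x-F(x))$, gives a solution $x^*$. It lies in $K_t$ for $t=\min\Phi+1$.

Run Lemma 2.3, which does not involve $F$, at this level with $\sigma=\varepsilon^2/27$. Given a proposal $p$, put
$$y=\operatorname{prox}_{\Phi/2}\big(p-\tfrac12F(p)\big),\qquad v=F(y)-F(p)+2(p-y)\in F(y)+\partial\Phi(y).$$
Then $G(y;F(y))\le\|v\|\le3\|p-y\|$. By $\Phi$-pseudomonotonicity, $\langle v,y-x^*\rangle\ge0$. Hence $\langle v,p-x^*\rangle\ge\|p-y\|^2$. Answer with $v/3$. By (2.2), some step has $\|p-y\|^2\le3\sigma$, and its point $y$ is an $\varepsilon$-solution.

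For the lower bound, take $d=n$, $J$ as in (5.3), and the monotone mapping $F=\nabla\tilde\psi$, with $\Phi$ the indicator function of $[-2,2]^n$. Rescale as in Step 4, now with $\Lambda=2^{11}n^4/w$. By convexity, an $\varepsilon$-solution corresponds to a point $z$ with $\tilde\psi(z)\le\nu+2\varepsilon\Lambda<w$. By Lemma 5.2(i), one further call $\operatorname{Probe}(z)$ leaves all $nJ$ secrets open. Lemma 5.2(ii) gives $\frac23nJ\le9(N+1)$. ∎

**Remark 5.2.** Theorem 5.2 does not cover $n\le2$ or $\varepsilon>\varepsilon_0n^{-5}$. The optimal count in Theorem 5.1(i) uses centroids, and we do not claim that count for the polynomial-time version. The exponent in Theorem 5.1(ii) has not been optimized.
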